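# Congruential Multiple Context-Free Languages of Dimension Two Cannot Be Learned with Proper Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark learn congruential multiple context-free grammars of fixed dimension $p$ and rank $r$ in polynomial time from membership and equivalence queries. Their learner may submit grammars that are not congruential. We prove that this is unavoidable for all $p\ge2$ and $r\ge1$, over any alphabet of at least 13 letters. In their model, where no bound on the size of the target is given, no algorithm learns the class using only congruential hypotheses of bounded dimension. This holds for every dimension bound, with no limit on running time or rank, and also for randomized learners. Moreover, no recursively enumerable set of such grammars generates all the congruential languages of dimension 2 and rank 1.

## 1 Introduction

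This paper concerns the hypotheses that are needed to learn multiple context-free grammars (MCFGs). A nonterminal of an MCFG derives tuples of strings [1]. The grammar is *congruential* if any two tuples derived from one nonterminal can replace each other in every context. Extending Clark's result for context-free grammars [2], Yoshinaka and Clark [3] showed that the class $\mathbb{CL}(p,r)$ of languages with congruential grammars of dimension $p$ and rank $r$ is learnable in polynomial time from Angluin's minimally adequate teacher [4].

As they remark, their equivalence queries are *extended*: the hypotheses need not be congruential. One would prefer a *proper* learner, whose hypotheses stay inside the class. Kanazawa and Kappé [5] asked for one in the context-free case, since their procedure for answering equivalence queries applies only to congruential grammars. We show that from dimension two onwards there is none.

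Our starting point is an example from [3]:
$$\{\,a^nb^nc\mid n\ge1\,\}\cup\{\,a^nb^{2n}d\mid n\ge1\,\}.$$
The strings $a^nb^n$ are pairwise incongruent, because contexts from the second half of the language can measure $n$. The pairs $\langle a^nb^n,c\rangle$ are all congruent, because the letter $c$ excludes those contexts. Thus one part of a language can make another part hard to derive, and a tuple can escape the difficulty by carrying suitable evidence.

We use this effect to build walls around nested blocks of a word. Each block contains a purported halting computation of a fixed machine. To cross the wall of a block from inside, a component must carry either an error in that computation or material from two different sub-blocks. If the machine does not halt, there is always an error, and dimension 2 suffices. If it halts, some words have no errors, and each level of nesting costs one more component.

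The main results hold over any fixed alphabet of at least 13 letters, for every $q\ge2$.

- It is undecidable whether a deterministic context-free language lies in $\mathbb{CL}(2,1)$ or has no congruential grammar of dimension at most $q$, even when one of the two is promised.
- No recursively enumerable set of congruential grammars of dimension at most $q$ contains a grammar for every language in $\mathbb{CL}(2,1)$.
- No algorithm, deterministic or randomized, learns $\mathbb{CL}(2,1)$ with equivalence queries restricted to congruential grammars of dimension at most $q$. As in [3], the learner is given no bound on the size of the target.

So a class that is learnable in polynomial time with extended queries is not learnable at all with proper ones. Section 2 gives the notation and two tools. Section 3 constructs the languages and proves the results. Section 4 discusses related work and the remaining cases.

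## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We mostly follow [3]. The length of a string $w$ is $|w|$, and $|w|_a$ counts its occurrences of the letter $a$. An *$m$-word*, or *multiword*, is a tuple $\boldsymbol u=\langle u_1,\dots,u_m\rangle$ of strings, called its *components*. We put $\mathrm{len}(\boldsymbol u)=\sum_i|u_i|$.

An *$m$-context* is a string $\xi=x_0\square x_1\cdots\square x_m$ with all $x_i\in\Sigma^*$. We write $\xi\odot\boldsymbol u=x_0u_1x_1\cdots u_mx_m$ and call $\boldsymbol u$ a *sub-multiword* of this string. Two $m$-words are *congruent* for a language $L$, written $\boldsymbol u\equiv_L\boldsymbol v$, if
$$\xi\odot\boldsymbol u\in L\iff\xi\odot\boldsymbol v\in L\qquad\text{for every $m$-context }\xi .$$

### 2.2 Congruential Multiple Context-Free Grammars

An MCFG $G$ has finitely many nonterminals, each with a *dimension*, and finitely many rules $A\to f(A_1,\dots,A_n)$. Here $n\ge0$ is the *rank* of the rule, and $f$ builds a multiword by concatenating terminals and components of its arguments. As in [3], every $f$ is linear regular, $\lambda$-free and non-permuting. That is, it uses each component of each argument exactly once, creates no empty component, and preserves the order of the components of each argument.

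We write $\mathcal L(G,A)$ for the set of multiwords derived from $A$. The language $\mathcal L(G)$ consists of the strings derived from a set of initial nonterminals of dimension 1. Membership in $\mathcal L(G)$ is decidable [1]. In a derivation tree for $w$, the yield of each node is a sub-multiword of $w$, and its components occupy disjoint intervals of $w$.

**Definition 1 ([3]).** $G$ is *congruential* if $\boldsymbol u\equiv_{\mathcal L(G)}\boldsymbol v$ for all nonterminals $A$ and all $\boldsymbol u,\boldsymbol v\in\mathcal L(G,A)$.

$\mathbb{CG}(p,r)$ is the set of congruential grammars of dimension at most $p$ and rank at most $r$, and $\mathbb{CL}(p,r)$ is the class of their languages. An asterisk in place of $r$ allows every rank. Every finite subset of $\Sigma^+$ is in $\mathbb{CL}(1,1)$: use one initial nonterminal for each word.

**Lemma 1 ([3, Lemma 3]).** *If $f$ is linear regular and non-permuting, and $\boldsymbol u_i\equiv_L\boldsymbol v_i$ for all $i$, then $f(\boldsymbol u_1,\dots,\boldsymbol u_n)\equiv_L f(\boldsymbol v_1,\dots,\boldsymbol v_n)$.*

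We attach two computable constants to any MCFG $G$. Discard the nonterminals that derive nothing, and choose $\boldsymbol v_A\in\mathcal L(G,A)$ for each remaining $A$. Let $\mu\ge1$ bound all the numbers $\mathrm{len}(\boldsymbol v_A)$. Let $r\ge1$ bound the ranks, let $e$ bound the number of terminal occurrences in a rule, and put
$$\gamma=r\mu+e\ \ge\ \mu .$$

### 2.3 Counting Automata

A *counting automaton* is a complete deterministic finite automaton whose transitions have weights in $\mathbb Z^2$. It accepts a word if the run ends in a final state and has total weight $(0,0)$. This is a special case of a Parikh automaton [6]. The run assigns a weight to each position of the word. We measure weights in the maximum norm.

Fix a counting automaton accepting $L$. A multiword $\boldsymbol u$ is *$K$-light* if, whenever $\xi\odot\boldsymbol u\in L$, the total weight of the positions filled by $\boldsymbol u$ has norm at most $K$.

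An *elementary step* on a multiword adds a letter at one end of a component, inserts a new one-letter component, or concatenates two consecutive components. Concatenation preserves $K$-lightness. To *build* $w$ is to reach $\langle w\rangle$ from a one-letter 1-word by elementary steps.

**Lemma 2.** *Fix $K$ and $m$. If every $w\in L$ can be built using only $K$-light multiwords with at most $m$ components, then $L\in\mathbb{CL}(m,1)$.*

*Proof.* The *profile* of $\langle u_1,\dots,u_i\rangle$ is the following function on $i$-tuples of states. Read each $u_j$ from the $j$th state. Return the states reached and the total weight if that weight has norm at most $K$, and return $\bot$ otherwise. There are finitely many profiles with $i\le m$.

Suppose that $\boldsymbol u$ and $\boldsymbol v$ are $K$-light with the same profile, and that $\xi\odot\boldsymbol u\in L$. At the states where the run enters the components of $\boldsymbol u$, the profile is not $\bot$. So the run on $\xi\odot\boldsymbol v$ has the same last state and total weight, and $\xi\odot\boldsymbol v\in L$. By symmetry $\boldsymbol u\equiv_L\boldsymbol v$.

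Hence the multiwords used in building the words of $L$ lie in finitely many congruence classes. Take these classes as nonterminals. Include the rules $[\langle a\rangle]\to\langle a\rangle$ for letters $a$, and $[f(\boldsymbol u)]\to f([\boldsymbol u])$ for elementary steps $f$, whenever the classes involved are nonterminals. The initial nonterminals are the classes $[\langle w\rangle]$ with $w\in L$.

This finite grammar derives every word of $L$. By Lemma 1, each nonterminal derives only members of its own class. So the grammar generates exactly $L$ and is congruential. $\square$

### 2.4 An Undecidable Problem

A *row* is a word in $\{\mathsf a,\mathsf b\}^+$. A row $R$ *matches* a row $R'$ if $|R|_{\mathsf b}=|R'|_{\mathsf a}$. An *instance* is a regular language $H$, given by a finite automaton, whose words have the form $R_0\#R_1\#\cdots\#R_m$ with rows $R_i$ and $m\ge2$. A *solution* is a word of $H$ in which $R_{i-1}$ matches $R_i$ for $1\le i\le m$.

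**Lemma 3.** *The set of instances without a solution is not recursively enumerable.*

*Proof.* The two-counter machines that do not halt from empty counters are not recursively enumerable [7]. Encode the counter values $i,j$ as $2^i3^j$, and let a row $R$ represent a step from the value $|R|_{\mathsf a}$ to the value $|R|_{\mathsf b}$. For the counter with prime $\pi\in\{2,3\}$, increments, successful decrements and successful zero tests are represented by the regular sets
$$(\mathsf a\mathsf b^\pi)^+,\qquad(\mathsf a^\pi\mathsf b)^+,\qquad\{\,(\mathsf{ab})^n\mid\pi\nmid n\,\}.$$
Let the words of $H$ start with $\mathsf{ab}\#\mathsf{ab}\#\mathsf{ab}$ and continue with rows for the transitions of a path from the initial control state to the halting state. Then $H$ has a solution exactly when the machine halts. $\square$

## 3 Limits of Learning with Congruential Hypotheses

### 3.1 Proper Learners

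A learner knows the alphabet and has access to a teacher for a target $L_*$. A membership query asks whether a string is in $L_*$. An equivalence query submits an MCFG $G$. The teacher answers "YES" if $\mathcal L(G)=L_*$, which ends the process, and otherwise returns a word on which the two languages differ.

**Definition 2.** An algorithm, which may toss fair coins, is a *$q$-proper learner* for a class if the following holds for every target in the class and every teacher. With probability at least $2/3$, all its equivalence queries belong to $\mathbb{CG}(q,*)$ and one of them is answered "YES".

There is no restriction on time, on the number of queries, or on the size of the hypotheses.

### 3.2 The Target Languages

We use the alphabets
$$\Delta=\{\mathsf a,\mathsf b,\mathsf o,\mathsf s,\mathsf z,{[},{]}\},\qquad \Sigma=\Delta\cup\{\mathsf d,\mathsf c_1,\mathsf c_2,\mathsf c_3,\triangleleft,\triangleright\}.$$
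Adding further letters to $\Sigma$ affects none of the arguments.

Fix an instance $H$ and an integer $k\ge1$. A *block of level $0$* is a word in $\mathsf o^+\mathsf s\,\mathsf o^+$. For $j\ge1$, a *block of level $j$* is a word
$$\mathsf o^g\ {[}^j\ R_0B_1R_1\cdots B_mR_m\ {]}^j\ \mathsf o^h\qquad(g,h\ge1),$$
where $R_0\#\cdots\#R_m\in H$ and the *children* $B_1,\dots,B_m$ are blocks of level $j-1$. The first and last runs of $\mathsf o$ in a block are its *walls*. An occurrence of $\mathsf s$ is a *seed*. The blocks of any one level form a regular language.

A *main word* is a word $\mathsf zB$, where $B$ is a block of level $k$, called the *root*. A *frame* is a word
$$\mathsf o^g\ {[}^i\ R\,B\,R'\ {]}^{i'}\ \mathsf o^h\qquad(g,h,i,i'\ge0),\tag{1}$$
where $R,R'$ are rows and the *central block* $B$ has level less than $k$. The factors $\mathsf o^g$ and $\mathsf o^h$ are its *margins*. The frame is *matched* if $R$ matches $R'$.

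Let $B$ be a block of a main word other than the root. Its *neighbourhood* $N(B)$ extends from the nearest wall to the left of $B$ to the nearest wall to the right of $B$, both included. Each of these two walls belongs to a sibling or to the parent of $B$. The neighbourhood is a frame with these walls as margins.

*Example 1.* If $\mathsf{ab}\#\mathsf{aab}\#\mathsf{ab}\in H$, then
$$\mathsf o\ {[}\ \mathsf{ab}\ \mathsf{oso}\ \mathsf{aab}\ \mathsf{oso}\ \mathsf{ab}\ {]}\ \mathsf o$$
is a block of level 1. Its second child has the matched neighbourhood $\mathsf o\ \mathsf{aab}\ \mathsf{oso}\ \mathsf{ab}\ {]}\ \mathsf o$. The neighbourhood of its first child is not matched.

The language $L_{H,k}$ consists of all main words together with three types of *probes*, where $u,u'$ range over $\Delta^*$:

- (Type 1) $\mathsf d^n\mathsf c_1\triangleleft\varphi\,\triangleright$, where $\varphi\in(\Delta-\{\mathsf z\})^*$ and $n=|\varphi|$;
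- (Type 2) $\mathsf d^n\mathsf c_2\,u\triangleleft\varphi\triangleright u'$, where $\varphi\in(\Delta-\{\mathsf s\})^*$ and $n=|\varphi|$;
- (Type 3) $\mathsf d^n\mathsf c_3\,u\triangleleft\varphi\triangleright u'$, where $\varphi$ is a matched frame and $n$ is the total length of its margins.

We call $\varphi$ the *focus*. The main words alone form a regular language, since their rows need not match. The probes supply the contexts that make them hard to derive.

**Lemma 4.**

1. *Let a string $x$ with one marked seed occur in two words, each a main word or a frame. Suppose that in both words the marked seed lies in a block of level $j$. Then the same letters of $x$ lie in these two blocks.*
2. *In a frame, the factor of (1) to which a position belongs is determined by the prefix ending at that position. It is also determined by the suffix starting there.*

*Proof.* For (1), scan leftwards from the seed until $j$ consecutive opening brackets have been read, which takes no steps if $j=0$. Then continue over the letters $\mathsf o$ that follow. This scan passes exactly the letters of the block to the left of the seed. Indeed, inner blocks have shorter runs of brackets, and a block is never adjacent to an $\mathsf o$ outside it. Within $x$, the scan is the same in both words. The right side is symmetric.

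For (2), read the frame from the left. The first three factors end at changes in the kind of letter. What follows the first wall of the central block reveals its level $j$. That block ends with the wall after its first seed if $j=0$, and with the wall after its first ${]}^j$ otherwise. The last three factors are again separated by changes in the kind of letter. Reading from the right is symmetric. $\square$

We give weights to positions as follows.

- Each $\mathsf d$ has weight $(1,0)$.
- In Types 1 and 2, each letter of the focus has weight $(-1,0)$.
- In Type 3, each letter of a margin has weight $(-1,0)$, each $\mathsf b$ of $R$ has weight $(0,1)$, and each $\mathsf a$ of $R'$ has weight $(0,-1)$.
- All other positions have weight zero.

Total weight zero expresses the conditions on $n$ and on matching. The remaining conditions are regular, and the left-to-right reading in Lemma 4(2) needs only finite memory. So we can compute from $H$ and $k$ a counting automaton for $L_{H,k}$ with these weights.

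We can also compute a deterministic pushdown automaton for $L_{H,k}$. It pushes a symbol for each $\mathsf d$ and pops one for each position of weight $(-1,0)$. Between the two margins, it compares $R$ with $R'$ using a second stack symbol.

### 3.3 Upper Bounds on the Dimension

**Lemma 5.** *$L_{H,k}\in\mathbb{CL}(k+2,1)$. If $H$ has no solution, then $L_{H,k}\in\mathbb{CL}(2,1)$.*

*Proof.* We apply Lemma 2 with $K=2k+3$.

*Probes.* We build a probe $w$ with two components. Start the first at $\mathsf c_i$ and extend it rightwards through $\triangleleft$. Start the second at $\triangleright$ and extend it to the end of $w$.

In Types 1 and 2, alternately add a $\mathsf d$ and a letter of the focus to the first component.

In Type 3, add the left margin to the first component and the right margin to the second, adding one $\mathsf d$ to the first component after each such letter. Add the two runs of brackets. Next add $R$ to the first component and $R'$ to the second, keeping the number of $\mathsf b$'s taken from $R$ within one of the number of $\mathsf a$'s taken from $R'$. This is possible since the rows match. Then add the central block to the first component.

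In all cases, finish by concatenating. Every multiword used has total weight of norm at most 1 in $w$. Any other word of $L_{H,k}$ containing it is a probe of the same type. The letters $\mathsf c_i$ and $\triangleright$ fix the placement of its components there, so by Lemma 4(2) its letters have the same weights as in $w$. It is therefore 1-light.

*Main words.* Call a factor of a main word *safe* if it contains a seed and each of its occurrences in a matched frame has weight of norm at most 2.

If $x_1,\dots,x_m$ are safe and $m\le k+1$, then $\langle\mathsf z,x_1,\dots,x_m\rangle$ is $K$-light. In a main word its weight is zero. It cannot occur in a probe of Type 1. In the other probes, each component is either inside the focus or outside it with weight zero. Only $\mathsf z$ can be inside a focus of Type 2, and safety bounds the weights in Type 3.

It therefore suffices to prove the following claim. We then start with $\mathsf z$, build the root beside it, and concatenate.

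*Claim.* Every block of level $j$ in a main word can be built with at most $j+1$ components, all safe. If $H$ has no solution, one component suffices.

Each component will be grown from a seed, which we mark. Let $B^{(i)}$ be the block of level $i$ around the marked seed of a component $x$. Suppose that $x$ occurs in a matched frame whose central block has level $i$. All seeds of a frame are in its central block. By Lemma 4(1), the letters of $x$ that fall in the central block are exactly those in $B^{(i)}$. Consequently:

- (A) If $x$ lies within $B^{(i)}$, the occurrence has weight zero.
- (B) If $x$ has a seed outside $B^{(i)}$, there is no such occurrence.

We prove the claim by induction. A block of level 0 is grown from its seed in any order, and (A) gives safety.

Now let $B$ have level $j+1$, rows $R_0,\dots,R_m$ and children $B_1,\dots,B_m$. Consider a component that lies within $B$ and contains the whole child around its marked seed. Then (A) covers the levels above $j$ and (B) covers those below $j$. Only frames with a central block of level $j$ remain to be checked.

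CASE 1. Some $R_{i-1}$ does not match $R_i$. Assume that $\beta=|R_{i-1}|_{\mathsf b}<|R_i|_{\mathsf a}$; the other case is symmetric. Build $B_i$ by induction, and extend it letter by letter as follows.

1. Repeat $\beta$ times: extend rightwards through the next $\mathsf a$, then leftwards through the next $\mathsf b$.
2. Add the rest of $R_{i-1}$ and the letter before it, which is not a row letter.
3. Extend rightwards through one more $\mathsf a$.

In any occurrence at level $j$, the letters taken from $R_{i-1}$ and $R_i$ fall in the rows $R$ and $R'$ of the frame, respectively. So the weight has norm at most 1 throughout. After step 3, an occurrence would force $R=R_{i-1}$ and $|R'|_{\mathsf a}>\beta$, which is impossible in a matched frame. The same then holds for every extension of the component, so we may extend it to $B$ in any order. No additional component was needed.

CASE 2. All consecutive rows match. This can happen only if $H$ has a solution. Build $B_1$, and keep it while building $B_2$. This uses at most $j+2$ components. Extend $B_1$ over $R_0$ and $R_1$, keeping the two counts within one of each other. As in Case 1, the weight at level $j$ has norm at most 1. Now concatenate with $B_2$, keeping the marked seed of $B_1$. From this point (B) applies at level $j$, and we extend to $B$ in any order. $\square$

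### 3.4 The Lower Bound on the Dimension

In this subsection $H$ has a solution, and $G\in\mathbb{CG}(q,*)$ generates $L_{H,k}$. We show that $q\ge k+2$.

Let $\mu,\gamma$ be the constants of $G$ from Section 2.2, and put $n=(q+1)\gamma+1$. Let $w$ be the main word in which all walls have length $n$ and every block of positive level takes its rows from one fixed solution. All neighbourhoods in $w$ are matched. Fix a derivation tree for $w$, and regard the components of its yields as intervals of $w$.

**Lemma 6.** *Let $\boldsymbol u$ be the yield of a node, and let $x$ be a component of $\boldsymbol u$.*

1. *If $\boldsymbol u$ does not contain $\mathsf z$, then $\mathrm{len}(\boldsymbol u)\le\mu$.*
2. *If $x$ contains no seed, then $|x|\le\mu$.*
3. *If $x$ lies within a neighbourhood $N(B)$, then at most $\mu$ positions of $x$ lie in the margins of $N(B)$.*

*Proof.* Let $A$ be the nonterminal of the node, so that $\boldsymbol u$ is congruent to $\boldsymbol v_A$. Let $v$ be the component of $\boldsymbol v_A$ corresponding to $x$. We say that a context accepts a multiword if their combination is in $L_{H,k}$.

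(1) The context $\mathsf d^{\mathrm{len}(\boldsymbol u)}\mathsf c_1\triangleleft\square\cdots\square\,\triangleright$ accepts $\boldsymbol u$, and hence $\boldsymbol v_A$. So $\mathrm{len}(\boldsymbol u)=\mathrm{len}(\boldsymbol v_A)$.

(2) Use the context $\mathsf d^{|x|}\mathsf c_2\,\square\cdots\square\triangleleft\square\triangleright\square\cdots\square$, with the hole for $x$ in the focus. It accepts $\boldsymbol u$, and hence $\boldsymbol v_A$. So $|x|=|v|$.

(3) Write $N(B)=yxy'$. The context
$$\mathsf d^{2n}\mathsf c_3\,\square\cdots\square\triangleleft y\,\square\,y'\triangleright\square\cdots\square,$$
with the hole for $x$ in the focus, accepts $\boldsymbol u$. Hence $yvy'$ is also a frame with $2n$ positions in its margins. By Lemma 4(2), $y$ and $y'$ contribute the same margin positions to both frames. So $x$ contributes as many as $v$, which is at most $\mu$. $\square$

Follow the path from the node whose rule introduces $\mathsf z$ to the top of the derivation tree. Number its nodes $t=0,1,\dots$, and call $t$ the *time*. At each time the yield has at most $q$ components, and we call their positions *covered*. Each component is contained in a component of the next time. By Lemma 6(1), every child off the path has a yield of length at most $\mu$. So at most $\gamma$ positions are covered at time 0, and each step covers at most $\gamma$ more. At the end, all of $w$ is covered.

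For a block $B$ of $w$, let $\tau(B)$ be the first time at which one of its two walls has more than $q\gamma$ covered positions. Up to and including that time, each wall of $B$ has at most $(q+1)\gamma<n$ covered positions. Thus
$$\text{if a wall of $B$ is completely covered at time $t$, then }\tau(B)<t.\tag{2}$$

We call the root *early*. Any other block $B$ is *early* if $\tau(B)\le\tau(\text{parent of }B)$ and at most one sibling $B'$ has $\tau(B')<\tau(B)$. The next lemma says that an early block is opened from inside.

**Lemma 7.** *Let $B$ be early. At time $\tau(B)$, some component contains a seed of $B$. If $B$ has positive level, then it has two early children $B',B''$ with $\tau(B'),\tau(B'')<\tau(B)$.*

*Proof.* At time $\tau(B)$, some component $x$ has more than $\gamma\ge\mu$ positions in a wall $W$ of $B$. Assume that $W$ is the left wall; the other case is symmetric. By Lemma 6(2), $x$ contains a seed, and by (2) it does not contain all of $W$. So $x$ has one end in $W$, leaves $W$ on exactly one side, and reaches a seed on that side.

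Suppose that it leaves to the left. Then $B$ is not the root, since there is no seed outside the root. If $B$ is a first child, $x$ must cover the left wall of the parent to reach a seed. By (2), this contradicts the earliness of $B$.

Otherwise let $B^-$ be the preceding sibling. The wall $W$ is the right margin of $N(B^-)$. By Lemma 6(3), $x$ does not lie within $N(B^-)$, so it extends beyond the left end of $N(B^-)$. It therefore covers $B^-$ and also a wall of the parent or of a second sibling. By (2), this again contradicts earliness.

So $x$ leaves $W$ to the right. It does not cover the right wall of $B$, so its seeds belong to $B$.

If $B$ has children $B_1,B_2,\dots$, then $W$ is the left margin of $N(B_1)$. By Lemma 6(3), $x$ extends beyond the right end of $N(B_1)$. It covers $B_1$ and the left wall of $B_2$, so $\tau(B_1),\tau(B_2)<\tau(B)$ by (2). Choose the two children with the smallest values of $\tau$, breaking ties arbitrarily. Both values are less than $\tau(B)$, and both children are early. $\square$

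**Lemma 8.** *$q\ge k+2$.*

*Proof.* By (2), at any time $t\le\tau(B)$, a component containing a seed of $B$ lies within $B$.

We show by induction that, for every early block $B$ of level $j$, there is a time $t\le\tau(B)$ at which at least $j+1$ components contain seeds of $B$. For $j=0$ this is Lemma 7.

For $j\ge1$, take the children $B',B''$ given by Lemma 7 and the times $t',t''$ given for them by induction. We may assume that $t'\le t''$. At time $t''\le\tau(B'')$, at least $j$ components contain seeds of $B''$, and they lie within $B''$. A seed of $B'$ was covered at time $t'$ and is still covered, so it lies in a further component. Since $t''<\tau(B)$, the induction is complete.

For the root, we obtain $k+1$ components that lie within the root at the same time. The component containing $\mathsf z$ is different from all of them. $\square$

Lemmas 5 and 8 together give the following.

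**Theorem 1.** *From an instance $H$ and $k\ge1$, one can compute a counting automaton and a deterministic pushdown automaton for $L_{H,k}$. If $H$ has no solution, then $L_{H,k}\in\mathbb{CL}(2,1)$. If $H$ has a solution, then $L_{H,k}\in\mathbb{CL}(k+2,1)-\mathbb{CL}(k+1,*)$.*

### 3.5 Checking a Hypothesis

To use a learner as a decision procedure, we must recognize when it has found a correct grammar. It is enough to do so for congruential hypotheses.

**Lemma 9.** *There is an algorithm that takes an MCFG $G$ and a counting automaton for a language $L$, always halts, and has the following property. If $G$ is congruential, it accepts exactly when $\mathcal L(G)=L$.*

*Proof.* With the notation of Section 2.2, let
$$E=\{\,(\boldsymbol u,\boldsymbol v_A)\mid A\text{ a nonterminal},\ \boldsymbol u\in\mathcal L(G,A),\ \mu<\mathrm{len}(\boldsymbol u)\le\gamma\,\}.$$
Rules never erase letters, so this finite set can be computed bottom-up. Call a word *reducible* if it has the first member of some pair in $E$ as a sub-multiword. The reducible words form a regular language.

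Every word of $\mathcal L(G)$ longer than $\mu$ is reducible. To see this, take a lowest node of a derivation tree whose yield has length greater than $\mu$. That length is at most $r\mu+e=\gamma$.

The algorithm accepts if all of the following hold.

1. $L$ and $\mathcal L(G)$ agree on the words of length at most $\mu$.
2. Every word of $L$ longer than $\mu$ is reducible.
3. $\boldsymbol u\equiv_L\boldsymbol v$ for all $(\boldsymbol u,\boldsymbol v)\in E$.

Condition 1 is decidable. For the other two we use Parikh's theorem [8]. It implies that, in a finite automaton with integer vector weights, the total weights of the paths between two given states form an effectively semilinear set. Presburger conditions on these weights are therefore decidable.

For condition 2, take the product of the automaton for $L$ with one for the words longer than $\mu$ that are not reducible, and test emptiness. For condition 3, run two copies of the automaton for $L$ on a context. At the $i$th hole, one copy reads $u_i$ and the other reads $v_i$. This is a finite automaton with weights in $\mathbb Z^4$, and we test whether exactly one copy accepts on some context with the right number of holes.

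Now let $G$ be congruential. If $\mathcal L(G)=L$, all three conditions hold. Conversely, assume that they hold, and let $w$ be a shortest word belonging to exactly one of the two languages. By condition 1, $|w|>\mu$. Whichever language contains it, $w$ is reducible, say $w=\xi\odot\boldsymbol u$ with $(\boldsymbol u,\boldsymbol v)\in E$. These two multiwords are congruent for both languages. So the shorter word $\xi\odot\boldsymbol v$ also belongs to exactly one of them, a contradiction. $\square$

We say that $G$ *passes the test for $L$* if this algorithm accepts.

### 3.6 Main Results

From now on the alphabet is any fixed one with at least 13 letters.

**Theorem 2.** *Let $q\ge2$. No recursively enumerable subset of $\mathbb{CG}(q,*)$ contains a grammar for every language in $\mathbb{CL}(2,1)$.*

*Proof.* Suppose that $\mathcal G$ is such a set. By Theorem 1 and Lemma 9, an instance $H$ has no solution exactly when some $G\in\mathcal G$ passes the test for $L_{H,q-1}$. This condition is recursively enumerable, contrary to Lemma 3. $\square$

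**Theorem 3.** *For all $p\ge2$, $r\ge1$ and $q\ge2$, the class $\mathbb{CL}(p,r)$ has no $q$-proper learner.*

*Proof.* Such a learner would also be a $q$-proper learner for $\mathbb{CL}(2,1)$. We use the teacher who always returns the least counter-example in length-lexicographic order.

Given $H$, put $L=L_{H,q-1}$ and simulate the learner, answering membership queries according to $L$. On an equivalence query $G$, *stop* if $G$ passes the test for $L$. Otherwise search for the least counter-example and return it; this search may run forever. Let $P_T$ be the probability that the simulation stops within $T$ steps. It is a rational number computable from $H$ and $T$. We claim that
$$H\text{ has no solution}\iff P_T>1/2\text{ for some }T,$$
which contradicts Lemma 3.

If $H$ has no solution, then $L\in\mathbb{CL}(2,1)$. With probability at least $2/3$, the learner submits only congruential grammars and reaches a correct one. On such a run every search succeeds, and the correct grammar passes the test. So $P_T>1/2$ for large $T$.

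Suppose instead that $H$ has a solution and $P_T>1/2$. By Theorem 1 and Lemma 9, a grammar that passes the test is not in $\mathbb{CG}(q,*)$. There are finitely many runs that stop within $T$ steps. Choose $\ell$ at least as large as the lengths of all membership queries and counter-examples in them, and let $D=\{\,w\in L\mid|w|\le\ell\,\}$.

Every answer given in these runs is also the answer of our teacher for $D$. So on the target $D$, the learner submits a grammar outside $\mathbb{CG}(q,*)$ with probability greater than $1/2$. But $D$ is a finite set of nonempty words and hence belongs to $\mathbb{CL}(2,1)$. This contradicts Definition 2. $\square$

The obstacle is purely one of computability. A failure of congruentiality has a finite witness, namely two derivations and a context. A learner with an oracle for the halting problem could therefore list $\mathbb{CG}(p,r)$ and submit its members in turn.

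### 3.7 Further Consequences

**Corollary 1.** *Let $p\ge2$ and $r\ge1$.*

1. *$\mathbb{CG}(p,r)$ is not recursively enumerable. In particular, congruentiality is undecidable for MCFGs of dimension 2 and rank 1.*
2. *Given a deterministic pushdown automaton whose language is promised to lie in $\mathbb{CL}(2,1)$ or in $\mathbb{CL}(p+1,1)-\mathbb{CL}(p,*)$, it is undecidable which is the case.*
3. *$\mathbb{CL}(p+1,1)-\mathbb{CL}(p,*)$ contains a deterministic context-free language.*

*Proof.* Part 1 follows from Theorem 2. Parts 2 and 3 follow from Theorem 1 with $k=p-1$, together with Lemma 3. $\square$

Part 3 extends the example in the introduction, which separates dimensions 1 and 2, to all dimensions. Every increase of the dimension adds deterministic context-free languages to the target class of [3].

## 4 Conclusion

The algorithm of [3] learns $\mathbb{CL}(2,1)$ in polynomial time with hypotheses of dimension 2 and rank 1. If the hypotheses must be congruential, then no amount of time, no increase in rank and no fixed increase in dimension makes learning possible. Theorem 2 also shows that, for $p\ge2$, no decidable condition on grammars of dimension $p$ both guarantees congruentiality and retains all the congruential languages.

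The closest earlier work we know is that of Kanazawa and Kappé [5]. They prove that equivalence of congruential context-free grammars is decidable, and that congruentiality is decidable for deterministic context-free grammars. Zhang [9] proved undecidability of a variant of the pre-NTS property; as explained in [5], that proof does not carry over to congruentiality. These results concern given grammars. Undecidability of a property of grammars does not by itself exclude a proper learner, which could use a different grammar for the same language. For this reason our lower bound applies to every congruential grammar for the target.

Several ingredients come from elsewhere. The comparison through finitely many congruent pairs in Lemma 9 follows Sénizergues [10] and [5]. Exploiting an error in a purported computation is the classical method of invalid computations [11]. The induction in Lemma 8 is the pebbling argument for binary trees [12]. The link between staying inside a class and enumerating it is familiar from prudent learning in the limit [13].

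Our results leave three cases open. The first is dimension one, which is the original question of [5]. Our construction spends its second component on the letter $\mathsf z$, which prevents different blocks from being derived independently. The second is a learner whose congruential hypotheses have no bound on their dimension. Each $L_{H,k}$ is congruential in dimension $k+2$, so excluding such a learner would need different languages. The third is a learner that is told the size of the target in advance, since the finite language used in Theorem 3 may be arbitrarily large.
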